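# Near-Optimal Admissible Policy Teaching over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Admissible policy teaching asks for the smallest Euclidean change to a reward function that keeps a near-optimal agent away from forbidden actions. The problem is NP-hard to approximate within a polynomial factor, and the known tractable case is the one in which actions do not affect transitions. We give an approximation scheme for episodic MDPs. If the policy to be taught occupies at most $k$ states per time step, each with non-negligible weight, then its cost and its performance loss can both be matched within a factor $1+\eta$ in time $\exp(k\,\eta^{-2}\,\mathrm{polylog})$. The horizon and the number of states enter the exponent only through their logarithms. In particular, every deterministic episodic MDP with a given start state admits a quasi-polynomial scheme. The proof rests on a fact about all episodic MDPs: the optimal value functions generated by a Euclidean ball of rewards have approximate descriptions of polylogarithmic length. We also determine what polynomial time can achieve. Under the Exponential Time Hypothesis, an approximation ratio of $N^{1/q}$ on inputs of length $N$ takes time $N^{\Theta(kq)}$, and a constant ratio requires quasi-polynomial time already for $k=1$.

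## 1 Introduction

A reinforcement learning agent does what its reward function makes optimal, so a designer who objects to its behavior may try to edit that function. Policy teaching and reward poisoning study how small such an edit can be (Zhang and Parkes 2008; Ma et al. 2019; Rakhsha et al. 2021). When the designer names one target policy, finding the cheapest edit is a convex problem.

Often the designer knows only which actions should be avoided. Banihashem, Singla, Gan, and Radanovic (2022) formalized this as *admissible policy teaching*, where the target policy and the edit must be chosen together. They showed that the minimum cost is NP-hard to approximate within $(|S||A|)^{1/2-p}$ for every $p>0$, and they solved the problem when transitions do not depend on actions. For other MDPs they gave a local search heuristic and bounds on the optimum. These bounds can differ by a factor that grows with the horizon and the number of states, and they contain an additive term.

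This leaves open whether near-optimal edits can be found in environments that require planning. The known hard instances are short and wide: a random transition spreads the agent over many states. Navigation and routing tasks are often long and narrow. There are many routes, but a given policy occupies only a few states at any one time.

Length is an obstacle of its own. Over $H$ steps, an edit of norm one can change a return by $\sqrt H$ while none of its entries is large, so guessing its significant entries takes time exponential in $H$. Dynamic programming does not apply directly either. A late edit changes the value of every earlier deviation that leads to it, so a partial solution seems to require an entire value function as its summary.

We show that a polylogarithmic summary suffices. Our contributions are as follows.

- We prove a compression theorem for optimal value functions under Euclidean reward perturbations. It holds in every episodic MDP (Theorem 2).
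- We derive a $(1+\eta)$-approximation scheme whose exponent is linear in the width of the taught policy and polylogarithmic in the size of the MDP. It has no additive error, and its output is exactly feasible (Theorems 3 and 5).
- For fixed width and any fixed $q$, we give a polynomial-time $O(H^{1/q})$-approximation (Theorem 4).
- Under the Exponential Time Hypothesis, we show that this trade-off is optimal up to a constant factor in the exponent. We also show that the scheme can avoid neither quasi-polynomial time nor an exponential dependence on the width (Theorem 1).

### 1.1 Related Work

**Reward design for a set of policies.** Apart from Banihashem et al. (2022), the closest work is that of Ben-Porat et al. (2024). They give approximation algorithms for stochastic trees and for deterministic finite-horizon processes, with nonnegative bonuses under an $L_1$ budget. In their deterministic setting, the price of a path is just its suboptimality. Under the Euclidean cost, the price depends on the positions and lengths of all the detours from the path. Savas, Gupta, and Topcu (2020) study the complexity of incentive design when the cost is the expected payment.

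**Partial inverse optimization.** For deterministic MDPs, our problem is a partial inverse shortest path problem on a layered graph. Ley and Merkert (2025) prove NP-completeness for a version in which weights can only increase. We know of no earlier approximation scheme for the Euclidean version.

**Techniques.** Our compression argument combines the perceptron bound (Novikoff 1962) with the random hubs used in path algorithms (Ullman and Yannakakis 1991). Zhang (2002) used mistake bounds to bound covering numbers of linear classes. An optimal value is a maximum of exponentially many linear functions, and for it the perceptron controls only one side of the error. We control the other side with hubs that are sampled as the perceptron runs. The recursion in our scheme follows the pattern of Savitch (1970) and Chekuri and Pál (2005).

## 2 Problem Setup

### 2.1 Environment

We consider an *episodic* MDP with layers of states $S_1,\dots,S_H$, where $H\ge2$. The initial distribution $\sigma$ is supported on $S_1$. An action $a$ at a state $s\in S_h$ leads to $S_{h+1}$ according to $P(s,a,\cdot)$, and the episode ends after layer $H$. The discount factor is $\gamma\in(0,1]$. We write $n$ for the number of state-action pairs and $N$ for the bit length of the input. All input numbers are rational, and $\|\cdot\|$ is the Euclidean norm.

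Policies are deterministic. For $s\in S_h$, the occupancy is $\mu^\pi(s)=\gamma^{h-1}\Pr[s_h=s\mid\pi]$, and $\pi$ *reaches* $s$ if $\mu^\pi(s)>0$. The score of $\pi$ under a reward function $R$ is $\rho^{\pi,R}=\sum_s\mu^\pi(s)R(s,\pi(s))$. We write $V^R$ and $Q^R$ for the optimal value functions. We set $PV(s,a)=\sum_{s'}P(s,a,s')V(s')$, which is zero in layer $H$.

For $\gamma<1$, adding an absorbing state makes this a special case of the model of Banihashem et al. (2022), up to their scaling of scores by $1-\gamma$.

### 2.2 Agent and Reward Functions

The designer replaces the original reward $\overline R$ by $\overline R+\delta$, at cost $\|\delta\|$. Given a reward $R$ and a tolerance $\epsilon>0$, the agent may adopt any policy in
$$\mathrm{Opt}^\epsilon(R)=\{\pi:\rho^{\pi,R}>\max_{\pi'}\rho^{\pi',R}-\epsilon\}.$$
We say that $R$ *forces* $\pi$ if every policy in this set agrees with $\pi$ on the states that $\pi$ reaches. The performance loss of $\pi$ is $\Delta^\pi=\max_{\pi'}\rho^{\pi',\overline R}-\rho^{\pi,\overline R}$.

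### 2.3 Reward Designer and Problem Formulation

Each action is either admissible or forbidden. The set $\Pi^{\rm adm}$, assumed nonempty, consists of the policies that take admissible actions at all the states they reach. We study the two problems for which Banihashem et al. prove hardness:
$$\min_\delta\ \|\delta\|\quad\text{s.t.}\quad \mathrm{Opt}^\epsilon(\overline R+\delta)\subseteq\Pi^{\rm adm},\tag{P-SET}$$
$$\min_{\pi\in\Pi^{\rm adm},\,\delta}\ \|\delta\|+\lambda\Delta^\pi\quad\text{s.t.}\quad \overline R+\delta\text{ forces }\pi.\tag{P-FORCE}$$
The first is their problem (P2). The second, with $\lambda\ge0$, is their problem (P4), shifted by a constant so that its optimum is their relative value $\Phi$. An algorithm *achieves ratio* $\alpha$ if it outputs a feasible solution whose value is at most $\alpha$ times the optimum.

A policy is **$(k,\mu_0)$-narrow** if it reaches at most $k$ states in each layer, each with occupancy at least $\mu_0$. We call $k\le n$ the *width*. This condition concerns one policy only, and deviations from it may spread over the whole MDP.

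A **path instance** has a single start state, and each of its admissible actions has a single successor. Its forbidden actions may be stochastic. Every deterministic MDP with a given start state is a path instance.

## 3 Computational Challenges

Exact solutions are out of reach even without randomness.

**Proposition 1.** *Problem (P-FORCE) with $\lambda=0$ is NP-hard on deterministic episodic MDPs.*

For approximate solutions we use the Exponential Time Hypothesis (ETH). It implies that, for some $c_0>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{c_0\nu})$ (Impagliazzo, Paturi, and Zane 2001).

**Theorem 1.** *Assume ETH. Consider (P-SET), or (P-FORCE) with $\lambda=0$, on instances in which every admissible policy is $(k,1/k)$-narrow.*

1. *There is an absolute constant $c>0$ such that, for all fixed positive integers $k,q$ with $kq\ge1/c$, no algorithm achieves ratio $N^{c/q}$ in time $O(N^{ckq})$. For $k=1$ this holds on path instances.*
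2. *On path instances, no algorithm achieves a constant ratio in time $N^{o(\log N/\log\log N)}$.*
3. *When $k$ is part of the input, no algorithm achieves a constant ratio in time $\exp(k^{1-p}\,\mathrm{polylog}\,N)$ for any $p>0$.*

The reduction stores $k$ variables at each of $q$ geometrically increasing time scales. Forbidden actions near the start compare these variables by leaking a small probability into the distant future.

Thus polynomial time cannot even achieve ratio $N^{o(1)}$ on path instances. We will see that quasi-polynomial time achieves ratio $1+\eta$.

## 4 Characterization Results for General MDPs

This section makes no assumption about width. Let $w_h=1/\lfloor\sqrt h\rfloor$, and let $w$ also denote the vector that equals $w_h$ on every pair of layer $h$.

**Theorem 2.** *Fix an episodic MDP with at most $n$ pairs, a reward function $R$, and $\theta,\xi\in(0,1]$. There is a family $\mathcal U$ of functions on $S_1$ with*
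$$\log|\mathcal U|=O\big(\theta^{-2}\log^2(n/\xi)\big)$$
*that has the following property. For all vectors $\delta,b$ with $\|\delta\|\le1$, $\|b\|\le1$ and $b\le\theta w$, some $U\in\mathcal U$ satisfies*
$$V^{R+\delta+b-\theta w}-\xi\ \le\ U\ \le\ V^{R+\delta}+\xi\qquad\text{on }S_1 .$$

One can read $\theta w$ as a small toll and $b$ as a refund on selected pairs. The approximation error at a state is then at most $\xi$ plus the net toll that an optimal agent pays from that state. We will refund the toll along the taught policy. A deviation that soon rejoins this policy is then evaluated almost exactly, even though $\mathcal U$ does not depend on the policy.

Taking $b=0$ and $\xi=\theta$, and using $\sum_{h\le H}w_h\le4\sqrt H$, gives a covering bound.

**Corollary 1.** *The set $\{V^{R+\delta}|_{S_1}:\|\delta\|\le1\}$ is covered by $\exp(O(\theta^{-2}\log^2(n/\theta)))$ balls of radius $5\theta\sqrt H$ in the maximum norm.*

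## 5 Algorithms for Narrow Policies

We take $\eta$ and $\mu_0$ to be reciprocals of positive integers. A *reference solution* is any feasible solution $(\pi^\circ,\delta^\circ)$ of (P-FORCE) in which $\pi^\circ$ is $(k,\mu_0)$-narrow. Our main result approximates the entire trade-off between cost and performance over these solutions.

**Theorem 3.** *Given an instance and parameters $k,\mu_0,\eta$, a deterministic algorithm computes a list of feasible solutions of (P-FORCE) in time*
$$\exp\!\big(O(k\,\eta^{-2}\log^6(n/\eta))\big)\cdot\mu_0^{-O(k\log H)}\cdot\mathrm{poly}(N).$$
*For every reference solution, the list contains a solution $(\pi,\delta)$ with*
$$\|\delta\|\le(1+\eta)\|\delta^\circ\|\qquad\text{and}\qquad\Delta^\pi\le(1+\eta)\Delta^{\pi^\circ}.$$

A coarser approximation can be obtained faster.

**Theorem 4.** *For every integer $q\ge1$, a list with the guarantees $\|\delta\|\le30\sqrt k\,H^{1/q}\|\delta^\circ\|$ and $\Delta^\pi\le2\Delta^{\pi^\circ}$ can be computed in time $(n/\mu_0)^{O(kq)}\,\mathrm{poly}(N)$.*

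On path instances both problems are covered, and $\mu_0$ disappears for every discount factor.

**Theorem 5.** *On path instances, (P-SET) and (P-FORCE) can each be approximated within $1+\eta$ in time $\exp(O(\eta^{-2}\log^6(n/\eta)))\,\mathrm{poly}(N)$, and within $O(H^{1/q})$ in time $n^{O(q)}\,\mathrm{poly}(N)$.*

Under ETH, on the instances of Theorem 1, ratio $N^{1/q}$ therefore takes time $N^{\Theta(kq)}$ for fixed $k$ and sufficiently large fixed $q$. On path instances, the choice $q=\lceil\log_2H\rceil$ gives a constant ratio in time $N^{O(\log N)}$. This exponent is optimal up to a factor of $\log\log N$.

We now describe the algorithm behind Theorem 3.

### 5.1 Routes and Plans

Set
$$L=\lceil\log_2H\rceil+1,\qquad \theta=\frac{\eta}{16L\lceil\sqrt{kL}\rceil},\qquad \xi=\frac{\eta}{80kH^2},\qquad \tau=\frac{\xi\mu_0^2}{8kH^2}.$$

**Routes.** A *label* for layer $h$ is a vector $m_h\in[0,1]^{S_h}$ of multiples of $\tau$. It has between $1$ and $k$ nonzero entries, each at least $\mu_0/2$, and we write $X_h$ for its support. A *step* consists of a label and an admissible action $\pi(s)$ for each $s\in X_h$.

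A label $m_{h+1}$ *follows* this step if it is obtained by rounding $\gamma\sum_s m_h(s)P(s,\pi(s),\cdot)$ down to multiples of $\tau$, with no positive entry rounded to zero. A *route* on an interval $[i,j]$ of layers is a sequence of steps in which each label follows the preceding step. It is *complete* if $[i,j]=[1,H]$ and $m_1$ is obtained from $\sigma$ by the same rounding rule.

The pairs $(s,\pi(s))$ with $s\in X_h$ are the route's *own pairs*. Its *loss* is
$$\sum_{h=i}^j\sum_{s\in X_h}m_h(s)\big(V^{\overline R}(s)-Q^{\overline R}(s,\pi(s))\big).$$

**Plans.** A *plan* $\mathsf A$ on $[i,j]$ is a route together with a modification $\delta^{\mathsf A}$ of these layers. Given terminal values $T$ on $S_{j+1}$ (none if $j=H$), let $V^{\mathsf A}$ and $Q^{\mathsf A}$ be the optimal values for the reward $\overline R+\delta^{\mathsf A}$. The plan is *valid for $T$* if
$$Q^{\mathsf A}(s,\pi(s))\ge Q^{\mathsf A}(s,a)+\epsilon/m_h(s)\qquad\text{for all }h\in[i,j],\ s\in X_h,\ a\ne\pi(s).\tag{1}$$

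Let $\beta(\mathsf A)$ be the least positive multiple of $\xi$ that is at least $\|\delta^{\mathsf A}\|$. The *type* of $\mathsf A$ consists of its first label, its last step, and $\beta(\mathsf A)$. The *reinforced plan* $\mathsf A^+$ adds $\theta\beta(\mathsf A)w_{h-i+1}$ to the modification of each own pair in each layer $h$.

For functions $V,V'$ on a layer and a nonempty subset $X$ of that layer, define
$$D_X(V,V')=\max_s\,(V-V')(s)-\min_{x\in X}\,(V-V')(x).$$
This measures how much replacing $V'$ by $V$ can favor any state over a state of $X$. It is nonnegative, ignores additive constants, and satisfies the triangle inequality.

### 5.2 The Algorithm Split&Prune

**Algorithm 1: Split&Prune$(i,j,T)$**

1. If $i=j$, return all plans that are valid for $T$ and whose modification has entries in $\xi\mathbb Z$, at most $k+\theta^{-2}$ nonzero entries, and norm at most $2$.
2. Set $l=\lfloor(i+j)/2\rfloor$ and $\mathcal C=\mathcal K=\emptyset$.
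3. Loop over all $\mathsf A_2\in$ Split&Prune$(l+1,j,T)$ and all $\mathsf A_1\in$ Split&Prune$(i,l,V^{\mathsf A_2}|_{S_{l+1}})$. Add the concatenation of $\mathsf A_1$ and $\mathsf A_2$ to $\mathcal C$ if its steps form a route and its modification has norm at most $2$.
4. Scan the plans $\mathsf B\in\mathcal C$ in order of nondecreasing loss. Add $\mathsf B$ to $\mathcal K$ unless some $\mathsf A\in\mathcal K$ of the same type satisfies $D_{X_i}(V^{\mathsf A^+},V^{\mathsf B})\le4\xi$ on layer $i$.
5. Return $\{\mathsf A^+:\mathsf A\in\mathcal K\}$.

We run this procedure on $[1,H]$ for a range of scalings of the input, and we keep the plans whose routes are complete. Lemma 2 specifies the scalings and treats one degenerate case.

The analysis has three parts.

- **Pruning is safe.** A plan is discarded only if a reinforced plan of no greater loss can replace it.
- **Reinforcement is cheap.** It raises the cost by a factor of about $1+\eta/(8L)$ at each of at most $L$ levels.
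- **Few plans survive.** This follows from Theorem 2. The algorithm never constructs the family $\mathcal U$.

## 6 Conclusion

In episodic admissible policy teaching, width and horizon play different roles. Width costs exponential time, whereas a long horizon costs only quasi-polynomial time. Under ETH, neither cost can be removed.

The scheme is a complexity result and is not practical as stated. It treats rewards at different time steps as separate variables, so it does not cover stationary rewards in MDPs with cycles. Nor does it treat the variant (P1) of Banihashem et al. with $\lambda>0$, which scores the worst near-optimal policy. Finally, Theorem 1 uses stochastic forbidden actions, and we leave open whether fully deterministic MDPs admit a polynomial-time approximation scheme.

## Appendix: Table of Contents

- Appendix A collects facts about forcing, scaling, and routes.
- Appendix B proves Proposition 1 and Theorem 1.
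- Appendix C proves Theorem 2.
- Appendix D proves Theorems 3, 4, and 5.

## A Background

Telescoping the Bellman equation gives the standard identity
$$\max_{\pi'}\rho^{\pi',R}-\rho^{\pi,R}=\sum_s\mu^\pi(s)\big(V^R(s)-Q^R(s,\pi(s))\big).\tag{2}$$
Let $f^\pi(s,a)=\mu^\pi(s)\mathbf 1[a=\pi(s)]$, so that $\rho^{\pi,R}=\langle f^\pi,R\rangle$. Each layer of $f^\pi$ is nonnegative and has mass at most one. Hence $\|f^\pi-f^{\pi'}\|\le\sqrt{2H}$ for all $\pi,\pi'$.

The first lemma is an episodic form of the single-deviation criterion of Rakhsha et al. (2021).

**Lemma 1.** *A reward $R$ forces $\pi$ if and only if $Q^R(s,\pi(s))\ge Q^R(s,a)+\epsilon/\mu^\pi(s)$ for all states $s$ reached by $\pi$ and all $a\ne\pi(s)$.*

*Proof.* If the inequalities hold, then $\pi$ is optimal by (2). Let $\pi'$ differ from $\pi$ at a reached state, and take such a state $s$ in the earliest possible layer. Then $\mu^{\pi'}(s)=\mu^\pi(s)$, so (2) shows that $\pi'$ loses at least $\epsilon$.

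Conversely, a forced policy is optimal, so it is greedy at every state it reaches. Let $\pi'$ follow $\pi$ before the layer of $s$, take $a$ at $s$, and act greedily everywhere else. By (2), it loses exactly $\mu^\pi(s)(Q^R(s,\pi(s))-Q^R(s,a))$. This must be at least $\epsilon$. ∎

**Lemma 2.** *In proving Theorems 3 and 4, we may assume that $\frac12\le\|\delta^\circ\|\le1$ and $\epsilon\le2H$. This costs a factor of $\mathrm{poly}(N,\log(1/\mu_0))$ in time.*

*Proof.* Let $\pi^*$ be optimal for $\overline R$, and suppose first that $\|\delta^\circ\|<\epsilon/(2H)$. If $\pi^*$ differed from $\pi^\circ$ at a state reached by $\pi^\circ$, we would have $\langle f^{\pi^\circ}-f^{\pi^*},\delta^\circ\rangle\ge\epsilon$. This contradicts the Cauchy–Schwarz inequality, so the two policies have the same occupancies. To cover this case, whenever $\pi^*$ is admissible we add to the list the cheapest way of forcing it.

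This is a convex quadratic program in $(\delta,V)$, and it is solvable in polynomial time (Kozlov et al. 1980). It minimizes $\|\delta\|^2$ subject to $V(s)\ge(\overline R+\delta+\gamma PV)(s,a)$ for all pairs. At reached states we require equality for $a=\pi^*(s)$, and slack at least $\epsilon/\mu^{\pi^*}(s)$ for the other actions. A feasible $V$ dominates $V^{\overline R+\delta}$ and equals it on reached states, so $\overline R+\delta$ forces $\pi^*$ by Lemma 1. Conversely, every forcing $\delta$ is feasible with $V=V^{\overline R+\delta}$.

Now suppose that $\|\delta^\circ\|\ge\epsilon/(2H)$. Penalizing every pair not used by $\pi^\circ$ by $C_0=2H\|\overline R\|_\infty+\epsilon/\mu_0$ forces $\pi^\circ$, again by Lemma 1. We may therefore assume that $\|\delta^\circ\|\le nC_0$. Divide $\overline R$ and $\epsilon$ by each power of two in $[\epsilon/(2H),\,2nC_0]$ in turn, and scale the outputs back. One of these scalings satisfies the stated bounds. ∎

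**Lemma 3.** *Let $\epsilon\le2H$. A complete route defines an admissible policy $\pi$ that reaches exactly the states in the sets $X_h$. On these states,*
$$m_h\le\mu^\pi\le(1+\eta)m_h\qquad\text{and}\qquad \epsilon/m_h\le\epsilon/\mu^\pi+\xi.$$
*In particular, $\mathrm{loss}\le\Delta^\pi\le(1+\eta)\,\mathrm{loss}$. Every admissible $(k,\mu_0)$-narrow policy has a complete route.*

*Proof.* Transitions do not increase $L_1$ distances, and each rounding removes mass at most $k\tau$. By induction, $m_h$ has the same support as $\mu^\pi|_{S_h}$, lies below it, and is within $L_1$ distance $hk\tau\le\xi\mu_0^2/(8H)$ of it. The displayed inequalities follow because $m_h\ge\mu_0/2$ on $X_h$. The bounds on the loss then follow from (2).

For a narrow policy, the same induction shows that every rounded positive entry is at least $\mu_0-Hk\tau\ge\mu_0/2$. The rounded vectors are therefore labels. ∎

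## B Proofs of the Results in Section 3

### B.1 Proof of Proposition 1

We reduce from 3-coloring, using a construction in the style of paths with forbidden pairs (Gabow et al. 1976). Let $\gamma=1$ and $\epsilon=9$.

For each vertex $i\in\{1,\dots,\nu\}$ and each color $c$, create an admissible lane $J_i\to y_{i,c}\to z_{i,c}\to J_{i+1}$ with zero rewards. Here $J_1$ is the start state and $J_{\nu+1}$ denotes the end of the episode. For each edge $\{i,j\}$ with $i<j$ and each color $c$, add a separate chain of $\ell=3(j-i)+1$ actions from $y_{i,c}$ to $z_{j,c}$. Its first action is forbidden and has reward $2\ell-8$, and its other actions have reward zero. Admissible paths correspond to colorings.

To force a coloring, the chosen lane at each vertex must beat each of the other two by $9$. Let $d_i$ equal $2$ on the three actions of the chosen lane, $-1$ on the six actions of the other two lanes, and zero elsewhere. Adding the two requirements gives $\langle d_i,\delta\rangle\ge18=\|d_i\|^2$. Hence $\|\delta\|^2\ge18\nu$, with equality only for $\delta=\sum_id_i$.

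Under this $\delta$, the chosen path earns $2$ per step. Relative to that rate, each chain loses $8$ and each action of an unchosen lane loses $3$. If some edge is monochromatic, its chain gives a deviation that loses only $8$. If the coloring is proper, a path that uses a chain must also use an unchosen action immediately before or after it, so it loses at least $11$. Every deviation without a chain loses at least $9$. Thus the optimum equals $\sqrt{18\nu}$ exactly when the graph is 3-colorable. ∎

### B.2 Proof of Theorem 1

Take a graph with $\nu$ vertices and positive integers $k,q,g$ with $kq\ge2$. As is standard in such lower bounds (Chen et al. 2006), split the vertices into $kq$ groups of size at most $\lceil\nu/(kq)\rceil$. Index the groups by $u=(i,j)\in[k]\times[q]$. Each group has at most $K=3^{\lceil\nu/(kq)\rceil}$ colorings.

For distinct groups $u,v$, let $C_{uv}$ be the set of pairs of colorings that properly color their union. We may assume that these sets are nonempty. The graph is 3-colorable exactly when there are colorings $x_u$ with $(x_u,x_v)\in C_{uv}$ for all $u\ne v$.

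**Construction.** Set $\gamma=\epsilon=1$ and
$$t=\tbinom{kq}2,\qquad G=4g(kq)^2,\qquad \ell_0=4tg^2,\qquad \ell_j=G^{2j+2},\qquad p_j=\frac1{2G^j}\quad(1\le j\le q).$$
A *lane* of length $\ell$ is a chain of $\ell$ states, each with one admissible action. The episode consists of $t$ tests followed by $q$ stages. The lanes of each test or stage all exit to the first state of the next one.

- **Test $\{u,v\}$.** A junction state has one action for each $(x,y)\in C_{uv}$. Each action leads to its own lane of length $\ell_0$.
- **Stage $j$.** A splitter state moves uniformly at random to one of $k$ junctions $u=(i,j)$. Junction $u$ has one action for each coloring $x$ of its group, which leads to a lane $(u,x)$ of length $\ell_j$.
- **Corridor $(u,x)$, for $u=(i,j)$.** This is a separate chain of single-action states, running from layer $2$ to the layer of splitter $j$. From there it moves to each junction $(i',j)$ with $i'\ne i$ with probability $1/k$. With the remaining probability $1/k$, it moves to a new state whose only action enters lane $(u,x)$.
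- **Probes.** The last state of lane $(x,y)$ in test $\{u,v\}$ has a probe $(u,x')$ for every $x'\ne x$ and a probe $(v,y')$ for every $y'\ne y$. A probe for a group of stage $j$ enters the corresponding corridor with probability $p_j$. Otherwise it moves to the exit of the test.

Probes are forbidden and have reward $g$. All other actions are admissible and have reward zero. Every admissible policy is $(k,1/k)$-narrow, and for $k=1$ this is a path instance.

Since $t(\ell_0+1)\le G^2$, the number $h_j$ of layers before the lanes of stage $j$ satisfies
$$h_j\le 2j+G^2+G^4+\dots+G^{2j}\le4G^{2j}=p_j^{-2}.$$
Each layer has $O(kqK^3)$ pairs. Therefore
$$\log N=O\big(\nu/(kq)+q\log(gkq)\big),\tag{3}$$
and the instance can be built in time $\mathrm{poly}(N,\nu)$.

**If the graph is 3-colorable, the optimum is at most $\sqrt2$.** Let $\pi$ choose its lanes according to a proper coloring $(x_u)$. Spread a bonus of $2g$ evenly over the admissible actions of each chosen test lane. Spread a bonus of $B_j=2gk/p_j$ evenly over each chosen lane of stage $j$. Then
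$$\|\delta\|^2=\frac{4tg^2}{\ell_0}+\sum_{j=1}^q\frac{kB_j^2}{\ell_j}=1+\frac{16qg^2k^3}{G^2}\le2.$$

We check the criterion of Lemma 1 backwards in time. At a junction of stage $j$, the occupancy is $1/k$ and the margin is $B_j\ge k$. Splitter $j$ has value $Y_j=B_j+\dots+B_q$. A corridor $(u,x')$ of stage $j$ has value $Y_j$ if $x'=x_u$, and value $Y_j-B_j/k$ otherwise.

Consider a test whose exit has value $Y\ge Y_1$. Every probe has $Q$-value at most $Y+g$. Every probe in the chosen lane names a wrong coloring, so its $Q$-value is at most $Y+g-p_jB_j/k=Y-g$. The chosen lane is therefore worth $Y+2g$, and every other lane is worth at most $Y+g$. All margins in the test are at least $g\ge1$. Thus $\pi$ is forced, and $\delta$ is feasible for both problems.

**If the graph is not 3-colorable, the optimum is at least $g/2$.** In either problem, a feasible $\delta$ makes some admissible policy $\pi$ optimal. Let $x_u$ be its choice at junction $u$. Some pair $(x_u,x_v)$ lies outside $C_{uv}$, so it differs from the lane $(x,y)$ that $\pi$ chooses in that test. Say $x\ne x_u$, and let $j$ be the stage of $u$.

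Let $\pi'$ take the probe $(u,x_u)$ in that lane and otherwise agree with $\pi$. Under $\overline R$, it earns $g$ more than $\pi$. The occupancies of the two policies agree before the probe. They agree again from the lanes of stage $j$ onward, because the corridor reproduces the distribution of $\pi$ over those lanes. The layer of the probe contributes $2$ to $\|f^\pi-f^{\pi'}\|^2$, and each layer in between contributes at most $2p_j^2$. So
$$\|f^\pi-f^{\pi'}\|^2\le2+2p_j^2h_j\le4 .$$
Optimality of $\pi$ now gives $g\le\langle f^\pi-f^{\pi'},\delta\rangle\le2\|\delta\|$.

**Choice of parameters.** Any ratio of at most $g/3$ distinguishes the two cases.

1. Fix $k,q$ and take $g=2^{\lceil\nu/(kq^2)\rceil}$. By (3), $\log_2N\le C\nu/(kq)$ for large $\nu$, with $C$ absolute. If $c\le1/(2C)$, then $N^{c/q}\le\sqrt g\le g/3$ for large $\nu$. When $kq\ge1/c$, the construction and the assumed algorithm together take time $2^{O(c\nu)}$. This contradicts ETH for small enough $c$.
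2. Take $k=1$, a sufficiently large constant $g$, and $q=\lceil\sqrt{\nu/\log\nu}\rceil$. Then $\log N=O(\sqrt{\nu\log\nu})$, and the assumed running time is $2^{o(\nu)}$.
3. Take $q=1$, $k=\nu$, and a sufficiently large constant $g$. Then $N=\mathrm{poly}(\nu)$, and the assumed running time is again $2^{o(\nu)}$. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 2

We use two properties of $w$. First, $\sum_{g\le h}w_g\ge\sqrt h$. Second, if $f\ge0$ is a vector on pairs whose layer masses $\psi_1,\psi_2,\dots$ are nonincreasing, then
$$\|f\|\le\langle f,w\rangle.\tag{4}$$
Indeed, $\sqrt h\,\psi_h\le\sum_{g\le h}w_g\psi_g\le\langle f,w\rangle$. It follows that
$$\|f\|^2\le\sum_h\psi_h^2\le\langle f,w\rangle\sum_h\psi_h/\sqrt h\le\langle f,w\rangle^2.$$

Fix $\delta$ and $b$. Write $V=V^{R+\delta}$ and $V^-=V^{R+\delta+b-\theta w}$, so that $V^-\le V$. We will produce a short transcript from which a suitable $U$ can be reconstructed without knowing $\delta$ or $b$.

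**The surrogate.** For each state $s$, let $v(s)$ be a nearest point to $V(s)$ in $V^R(s)+\xi\mathbb Z$. Then $|v-V|\le\xi/2$. Since $|V-V^R|\le H\le n$, each $v(s)$ has $O(n/\xi)$ possible values.

For a vector $p\ge0$ on pairs and a set $Z$ of states, called *hubs*, define
$$U(s)=\begin{cases}v(s)&\text{if }s\in Z,\\ \max_a\big(R-p-\tfrac\theta2w+\gamma PU\big)(s,a)&\text{if }s\notin Z.\end{cases}$$
This is the optimal value of a process that stops at the first hub and collects $v$ there. Ties in the maximum are broken by a fixed order.

**The encoding.** Let $C=\ln(12n^3/\xi)$. For the current $p$, put
$$y=\delta+b+p,\qquad \phi(s)=\frac{4C}{\theta^2}\sum_a\max\{y(s,a),0\}^2.$$
Start with $p=0$ and $Z=\emptyset$, and repeat the following round.

- *Sample.* Add each state $s$ to $Z$ independently with probability $1-e^{-d(s)}$, where $d(s)$ is the increase in $\phi(s)$ since the previous sampling. In the first round, $d=\phi$.
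- *Update.* If $U\le V+\xi$ on $S_1$, stop. Otherwise pick $x\in S_1$ with $U(x)>V(x)+\xi$. Let $f$ be the discounted pair occupancy of the greedy policy for $U$, started at $x$ and stopped on entering $Z$. Replace $p$ by $p+\frac\theta2f/\|f\|$.

The vector $p$ only increases, so $d\ge0$ in every round.

**There are few updates.** In an update, consider following the greedy policy for $U$ under the reward $R+\delta$, and acting optimally after the first hub. This earns at most $V(x)$, so
$$\xi<U(x)-V(x)\le-\langle f,\delta+p\rangle-\tfrac\theta2\langle f,w\rangle+\xi/2.$$
In particular $f\ne0$. Its layer masses are nonincreasing, so (4) gives $\langle f,\delta+p\rangle\le-\frac\theta2\|f\|$. The update therefore changes $\|\delta+p\|^2$ by at most $-\theta^2/2+\theta^2/4$.

Hence there are at most $4/\theta^2$ updates. Throughout the process, $\|\delta+p\|\le1$ and $\|y\|\le2$. At termination, the upper bound $U\le V+\xi$ holds on $S_1$.

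**There are few hubs, and they are hard to avoid.** From now on, $Z$, $p$, $y$ and $\phi$ denote their final values. For a set $Y$ of states, write $\phi(Y)=\sum_{s\in Y}\phi(s)$. Summing the sampling probabilities over the rounds gives
$$\mathbb E|Z|\le\mathbb E\,\phi(S)\le16C/\theta^2.$$

Fix a set $Y$. The increments $d$ in each round are determined by the earlier rounds. So the quantity $e^{\phi(Y)}\mathbf 1[Z\cap Y=\emptyset]$, evaluated after each sampling, is a martingale with mean one. The number of rounds is bounded, and hence
$$\Pr\big[Z\cap Y=\emptyset\text{ and }\phi(Y)>C\big]\le e^{-C}.\tag{5}$$

Fix a policy $\pi^-$ that is greedy for $V^-$. It does not depend on the sampling. Call a trajectory *bad* if the state set $Y$ of one of its prefixes avoids $Z$ and has $\phi(Y)>C$. Let $\mathrm{bad}(x)$ be the probability that $\pi^-$ generates a bad trajectory from $x$. By (5) and a union bound over prefixes,
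$$\mathbb E\sum_{x\in S_1}\mathrm{bad}(x)\le n^2e^{-C}.$$
By Markov's inequality, some outcome of the sampling satisfies both
$$|Z|\le48C/\theta^2\qquad\text{and}\qquad\max_{x\in S_1}\mathrm{bad}(x)\le3n^2e^{-C}=\frac{\xi}{4n}.$$
Fix such an outcome.

**The lower bound on $U$.** Run $\pi^-$ from $x\in S_1$. Let $h^*$ be the layer of the first hub, or $H+1$ if there is none. The value $U(x)$ is at least the value of $\pi^-$ in the stopped process, and $V^-\le v+\xi/2$ at every hub. Therefore
$$V^-(x)-U(x)\le\mathbb E\Big[\sum_{h<h^*}\gamma^{h-1}\big(y(s_h,a_h)-\tfrac\theta2w_h\big)\Big]+\frac\xi2.\tag{6}$$

Consider a trajectory that is not bad, and let $h<h^*$. The squares of the positive parts of $y$ along its first $h$ steps sum to at most $\theta^2/4$. By the Cauchy–Schwarz inequality,
$$\sum_{g\le h}y(s_g,a_g)\le\tfrac\theta2\sqrt h\le\tfrac\theta2\sum_{g\le h}w_g.$$
All undiscounted partial sums in (6) are thus nonpositive. The weights $\gamma^{h-1}$ are nonincreasing, so summation by parts shows that the discounted sum is nonpositive too.

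On a bad trajectory, the sum is at most $2H\le2n$. Hence (6) is at most $2n\cdot\xi/(4n)+\xi/2=\xi$, as required.

**Counting.** The transcript lists, in order, each new hub $z$ with its value $v(z)$, and each update with its state $x$. From this list and the fixed data of the theorem, one can recompute every $U$, $f$ and $p$ in turn. The list has $O(C/\theta^2)$ entries, each with $O(n^2/\xi)$ possible values. Let $\mathcal U$ consist of the final functions of all such transcripts. Then $\log|\mathcal U|=O(\theta^{-2}\log^2(n/\xi))$. ∎

## D Proofs of the Results in Section 5

Fix a reference solution, normalized as in Lemma 2, and its complete route from Lemma 3. Write $V^\circ$ and $Q^\circ$ for the optimal values of $\overline R+\delta^\circ$. Subscripts on $\delta^\circ$ denote restrictions to layers.

### D.1 Proof of Theorem 3

Put $\kappa=\eta/(8L)$ and $\zeta=5H\xi$. We have $\sum_{h\le H}w_h^2\le4L$ and $2\theta\sqrt{kL}\le\kappa$. Hence reinforcing a plan adds a vector of norm at most $\kappa\beta(\mathsf A)$, and
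$$\|\delta^{\mathsf A^+}\|\le(1+\kappa)\beta(\mathsf A).\tag{7}$$

For a plan $\mathsf A$ on $[i,j]$, let $\mathsf A^-$ be obtained by subtracting $\theta\beta(\mathsf A)w_{h-i+1}$ from every pair of each layer $h$ that is not an own pair. The rewards of $\mathsf A^+$ and $\mathsf A^-$ differ by a constant on each layer, and so do their values.

**Lemma 4.** *If $\mathsf A$ is valid for $T$, then $V^{\mathsf A^-}\le V^{\mathsf A}$, with equality on each $X_h$. Moreover, $\mathsf A^+$ is valid for $T$, and $D_{X_i}(V^{\mathsf A^+},V^{\mathsf A})=0$. Every plan returned by Split&Prune$(i,j,T)$ is valid for $T$.*

*Proof.* Passing from $\mathsf A$ to $\mathsf A^-$ raises no value. Starting from an own pair, following the route is optimal under $\mathsf A$ by (1), and it uses only own pairs. So the $Q$-values of own pairs are unchanged, which proves the claims about $\mathsf A^-$ and $\mathsf A^+$. The last claim follows by induction, because step 3 gives the left half the exact values of the right half as its terminal values. ∎

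By Lemmas 1 and 3, every valid plan with a complete route is feasible for (P-FORCE). This uses only $m_h\le\mu^\pi$ and equality of supports, so it holds under every scaling.

**Lemma 5.** *Every call returns at most $\Lambda$ plans, where $\log\Lambda=O\big(k\eta^{-2}\log^5(n/\eta)+k\log(1/\mu_0)\big)$.*

*Proof.* A layer has at most $(n/\tau+1)^k$ steps, and $\theta^{-2}=O(kL^3/\eta^2)$. For $i=j$, there are at most $(5n/\xi)^{k+\theta^{-2}}$ modifications, which gives the bound.

For $i<j$, we have $\beta\le2$, so there are at most $(n/\tau+1)^{2k}\cdot2/\xi$ types. Fix one type. Apply Theorem 2 with accuracy $\xi/2$ to the layers $[i,j]$, after adding $\gamma PT$ to the rewards of layer $j$ and dividing all rewards by $\beta$. For a plan $\mathsf A$ of this type, use the perturbation $\delta^{\mathsf A}/\beta$. Let $b$ equal $\theta w$ on its own pairs and zero elsewhere, so that $\|b\|\le\kappa\le1$.

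Scaling back, each plan $\mathsf A$ of this type has a function $U$, from one common family, with
$$V^{\mathsf A^-}-\xi\le U\le V^{\mathsf A}+\xi\qquad\text{on }S_i.$$
Suppose that $\mathsf A$ and $\mathsf B$ have the same $U$. Then $V^{\mathsf A^-}\le V^{\mathsf B}+2\xi$ on $S_i$. On their common set $X_i$, Lemma 4 gives
$$V^{\mathsf A^-}=V^{\mathsf A}\ge U-\xi\ge V^{\mathsf B^-}-2\xi=V^{\mathsf B}-2\xi.$$
Thus $D_{X_i}(V^{\mathsf A^+},V^{\mathsf B})\le4\xi$, and step 4 cannot keep both plans. At most $\exp(O(\theta^{-2}\log^2(n/\xi)))$ plans of each type survive. ∎

For a function $T$ on layer $h$, let $e(T)=D_{X_h}(T,V^\circ)$, where $X_h$ belongs to the reference route. Set $e(T)=0$ when there are no terminal values.

**Lemma 6.** *Let $\ell=j-i+1$, and suppose that $e(T)\le5\xi(H-j)$. Then Split&Prune$(i,j,T)$ returns a plan $\mathsf A$ that has the same first label and last step as the reference route on $[i,j]$, has no greater loss, and satisfies*
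$$e(V^{\mathsf A}|_{S_i})\le e(T)+(5\ell-4)\xi,\tag{8}$$
$$\|\delta^{\mathsf A}\|\le(1+\kappa)^{\lceil\log_2\ell\rceil+1}\big(\|\delta^\circ_{[i,j]}\|+(2\ell-1)\sqrt k\,\zeta\big).\tag{9}$$

*Proof.* Since $2H\sqrt k\,\zeta\le\eta/8$, the right side of (9) is always at most
$$\exp(\eta/8)\,(\|\delta^\circ\|+\eta/8)<2.\tag{10}$$
The norm limits in steps 1 and 3 therefore exclude none of the plans constructed below. We use induction on $\ell$.

**Base case.** Let $i=j=h$. Put $\beta_h=\|\delta^\circ_h\|$ and $z=\theta\beta_h+\zeta$. Take the reference step, with the following modification $d$.

- On own pairs, round $\delta^\circ+z$ down to a multiple of $\xi$.
- On other pairs with $\delta^\circ<-\theta\beta_h$, round $\delta^\circ$ up to a multiple of $\xi$.
- On all remaining pairs, use zero.

There are at most $k+\theta^{-2}$ nonzero entries. Also $\|d\|\le\beta_h+\sqrt k\,z\le(1+\kappa)\beta_h+\sqrt k\,\zeta$, which gives (9).

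Adding a constant to $T$ affects neither validity nor $e$. We may thus assume that $T\le V^\circ$ everywhere and $T\ge V^\circ-e(T)$ on $X_{h+1}$. Own pairs lead only to $X_{h+1}$, and $d\le\delta^\circ+\theta\beta_h+\xi$ on all other pairs. Hence
$$Q^\circ-\xi-e(T)\le Q^{\mathsf A}-z\le Q^\circ\quad\text{on own pairs},$$
$$Q^{\mathsf A}-z\le Q^\circ+\xi-\zeta\quad\text{on other pairs}.$$
By Lemma 1, each margin in (1) is at least
$$\epsilon/\mu^{\pi^\circ}(s)+\zeta-2\xi-e(T)\ge\epsilon/\mu^{\pi^\circ}(s)+\xi .$$
The plan is therefore valid by Lemma 3. The same bounds give $V^{\mathsf A}-z\le V^\circ$ on $S_h$ and $V^{\mathsf A}-z\ge V^\circ-\xi-e(T)$ on $X_h$. This proves (8).

**Inductive step.** Apply the hypothesis to the right half to obtain $\mathsf A_2$. By (8), its values satisfy $e(V^{\mathsf A_2}|_{S_{l+1}})\le5\xi(H-l)$. So the hypothesis also applies to the left half, and it gives $\mathsf A_1$. The two plans agree with the reference route where they meet, so their concatenation $\mathsf B$ is a plan.

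This plan has the required first label, last step, and bound on the loss. It also satisfies $e(V^{\mathsf B}|_{S_i})\le e(T)+(5\ell-8)\xi$. The two modifications have disjoint supports, and both halves have length at most $\lceil\ell/2\rceil$. The triangle inequality in the plane gives
$$\|\delta^{\mathsf B}\|\le(1+\kappa)^{\lceil\log_2\ell\rceil}\big(\|\delta^\circ_{[i,j]}\|+(2\ell-2)\sqrt k\,\zeta\big).$$

Thus $\mathsf B\in\mathcal C$. Step 4 keeps a plan $\mathsf A$, possibly $\mathsf B$ itself, that has the same type, has no greater loss, and satisfies $D_{X_i}(V^{\mathsf A^+},V^{\mathsf B})\le4\xi$. The returned plan $\mathsf A^+$ satisfies (8) by the triangle inequality for $D_{X_i}$. By (7) and $\beta(\mathsf A)=\beta(\mathsf B)$, its norm is at most $(1+\kappa)(\|\delta^{\mathsf B}\|+\xi)$. This gives (9). ∎

We can now prove Theorem 3. Apply Lemma 6 to $[1,H]$. The resulting plan has a complete route and is therefore feasible. By (10) and $\|\delta^\circ\|\ge\frac12$, its cost is at most
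$$\exp(\eta/8)(1+\eta/4)\|\delta^\circ\|\le(1+\eta)\|\delta^\circ\|.$$
Lemma 3 gives $\Delta^\pi\le(1+\eta)\Delta^{\pi^\circ}$.

Each call makes at most $\Lambda+1$ recursive calls and $\Lambda^{O(1)}$ comparisons, and the recursion has depth at most $L$. All modifications are integer multiples of $\theta\xi/\lfloor\sqrt H\rfloor!$. All value functions are obtained from them by backward induction, so the numbers involved have polynomial bit length. The time for one scaling is $\Lambda^{O(L)}\mathrm{poly}(N)$. Lemmas 2 and 5 now give the stated bound. ∎

### D.2 Proof of Theorem 4

Use the routes of Section 5.1 with $\eta=1$, and let $r=\lceil H^{1/q}\rceil\ge2$. The algorithm uses bonuses only, and it remembers the future at a few geometrically spaced checkpoints.

**Schedules.** A *schedule* is a complete route together with two further kinds of data:

- positive multiples $u_h$ of $1/H$, one for each layer, with $\sum_hu_h^2\le25$;
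- values $v(s)\in V^{\overline R}(s)+\xi\mathbb Z$ on the states of the route, with $|v(s)-V^{\overline R}(s)|\le4H$.

Define the integers $t_h=H\sum_{g\ge h}u_g$, with $t_{H+1}=0$. For $\ell\ge1$, call layer $j$ a *mark of level $\ell$* if $(t_{j+1},t_j]$ contains a multiple of $r^\ell$. Since $t_1\le5H^{3/2}\le H^4$, only the levels $\ell\le4q$ have marks.

Let $C_h$ contain the first two marks after layer $h$ at each level, or all of them if there are fewer than two. The states in the sets $X_j$ with $j\in C_h$ are the *checkpoints* for layer $h$. Define $U_h$ on the layers after $h$ as follows: it equals $v$ at the checkpoints, and it equals $\max_a(\overline R+\gamma PU_h)(\cdot,a)$ at all other states.

A schedule *passes* if, for all $h$, all $s\in X_h$, and all $a\ne\pi(s)$,
$$0\le b(s):=v(s)-(\overline R+\gamma Pv)(s,\pi(s))\le u_h,\tag{11}$$
$$(\overline R+\gamma PU_h)(s,a)\le v(s)-\epsilon/m_h(s).\tag{12}$$

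**Finding a passing schedule of least loss.** Build the schedule backwards. After fixing the layers beyond $h$, remember only the data of layer $h+1$, the number $t_{h+1}$, the sum $\sum_{g>h}u_g^2$, and the first two marks of each level with their data. This memory and the data of layer $h$ determine the tests at layer $h$ and the next memory. There are $(n/\mu_0)^{O(kq)}$ possible memories. Keeping a suffix of least loss for each of them gives the stated running time.

**A passing schedule exists on the reference route.** Let $\beta_h=\|\delta^\circ_h\|$. Let $u_h$ be $2\beta_h+2/H$, rounded up to a multiple of $1/H$. Then $\|u\|\le2+3/\sqrt H\le5$. For $s\in S_h$, put
$$W(s)=V^\circ(s)+\sum_{g\ge h}\gamma^{g-h}(\beta_g+1/H).$$
We have $|W-V^{\overline R}|\le3H$. Let $v$ be $W$ rounded down to its grid. For every pair in layer $h$,
$$W(s)-(\overline R+\gamma PW)(s,a)=V^\circ(s)-Q^\circ(s,a)+\big(\delta^\circ(s,a)+\beta_h+1/H\big).\tag{13}$$
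The last bracket lies in $[1/H,\,2\beta_h+1/H]$. On own pairs $V^\circ=Q^\circ$, so (11) follows from $2\xi\le1/H$.

The right side of (13) is nonnegative and $v\le W$, so backward induction gives $U_h\le W$. For $s\in X_h$ and $a\ne\pi^\circ(s)$, Lemma 1 shows that (13) is at least $\epsilon/\mu^{\pi^\circ}(s)+1/H$. Together with Lemma 3 and $v\ge W-\xi$, this gives (12).

**A passing schedule yields a feasible solution.** We first prove a property of the marks. Let $j>h$, and let $j'$ be the least element of $C_h\cup\{H+1\}$ with $j'\ge j$. Then
$$\sum_{j\le g<j'}u_g\ \le\ r\sum_{h\le g<j}u_g.\tag{14}$$
To see this, choose $\ell\ge1$ with $r^{\ell-1}\le t_h-t_j<r^\ell$. At most one mark of level $\ell$ lies strictly between $h$ and $j$. Let $j''$ be the first such mark at or after $j$, or $H+1$ if there is none. Then $j''\in C_h\cup\{H+1\}$, so $j'\le j''$. The interval $(t_{j''},t_j]$ contains no multiple of $r^\ell$. Hence $t_j-t_{j'}<r^\ell\le r(t_h-t_j)$, which is (14).

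Let $\delta$ equal $b(s)+ru_h$ on each own pair of each layer $h$, and zero elsewhere. Subtracting $ru_h$ from all of layer $h$ changes no margin. It gives a reward $R'$ that equals $\overline R+b$ on own pairs and $\overline R-ru_h$ on the others. We show by backward induction that, on $X_h$, we have $V^{R'}=v$ and all margins are at least $\epsilon/m_h$.

Let $s\in X_h$. By the induction hypothesis, $Q^{R'}(s,\pi(s))=v(s)$. Now take an action $a\ne\pi(s)$, and continue with an optimal policy that agrees with $\pi$ on the later states of the route. Let $j>h$ be the first layer in which the trajectory meets the route, or $H+1$ if it never does. From there it stays on the route. It reaches its first checkpoint, or the end of the episode, in layer $j'$.

Relative to $\overline R$, this trajectory pays $ru_g$ in each layer $g\in[h,j)$. It then gains at most $u_g$ in each layer $g\in[j,j')$. By (14), the gains do not exceed the payments. Discounting preserves this, because the payments come first. Consequently,
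$$Q^{R'}(s,a)\le(\overline R+\gamma PU_h)(s,a)\le v(s)-\epsilon/m_h(s),$$
which completes the induction.

By Lemmas 1 and 3, $\overline R+\delta$ forces $\pi$. Its cost is at most $5(r+1)\sqrt k\le30\sqrt k\,H^{1/q}\|\delta^\circ\|$. For a passing schedule of least loss, Lemma 3 gives $\Delta^\pi\le2\Delta^{\pi^\circ}$. ∎

### D.3 Proof of Theorem 5

**Problem (P-FORCE).** In a path instance, every admissible policy has width one. Use the exact labels $\gamma^{h-1}\mathbf 1_s$ in place of rounded ones. Each layer then has at most $n$ steps, and Lemma 3 holds with $m_h=\mu^\pi$. The quantity $\mu_0=\gamma^{H-1}$ enters only through Lemma 2, and $\log(1/\mu_0)$ is polynomial in $N$. Apply the two algorithms, and return the solution in the list with the least objective value.

**Problem (P-SET).** Form a doubled MDP with states $(s,0)$ and $(s,1)$. Copy $1$ behaves exactly like the original MDP, and so do admissible actions in copy $0$. A forbidden action in layer $h$ of copy $0$ earns an extra reward of $\epsilon\gamma^{1-h}$ and moves to copy $1$ according to $P$. Call a modification *symmetric* if it is the same on both copies. Lifting $\delta$ symmetrically multiplies its norm by $\sqrt2$, so approximation ratios are unaffected.

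In a path instance, an inadmissible policy takes its first forbidden action at a fixed step, with probability one. If $s_1$ is the start state, the optimal value of $(s_1,0)$ is therefore
$$\max_\pi\big(\rho^{\pi,\overline R+\delta}+\epsilon\,\mathbf 1[\pi\notin\Pi^{\rm adm}]\big).$$
So $\delta$ is feasible for (P-SET) exactly when some admissible path is optimal from $(s_1,0)$. Such a path is also optimal from $(s_1,1)$. Feasibility thus means that the actions of some admissible path are greedy in both copies. This is condition (1), with the margin $\epsilon/m_h$ replaced by zero, for the route of width two that consists of both copies of the path.

Run both algorithms on these routes with $k=2$, zero margins, and zero losses. Allow only symmetric modifications and symmetric values $v$, using the grid of copy $0$ for both copies. The proofs in D.1 and D.2 apply, because every object that they construct is symmetric:

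- The modification in the base case of Lemma 6 is symmetric when the reference solution is.
- Concatenation and reinforcement preserve symmetry.
- The function $W$ agrees on the two copies of each state of the reference path, since following that path is optimal in both.
- The bonuses $b(s)$ are symmetric, since admissible actions have the same rewards in both copies.

The bound $\epsilon\le2H$ was used only to round margins, so it is no longer needed.

It remains to find the scale. Let $E\ge0$ be the optimal value of $(s_1,0)$ under the unmodified reward, minus the best admissible score. If $E=0$, return $\delta=0$. Otherwise, every feasible $\delta$ must close a gap of at least $E$ between two policies, so $\|\delta\|\ge E/\sqrt{2H}$. On the other hand, penalizing every forbidden pair by $E\gamma^{1-H}$ is feasible. The optimum therefore lies in $[E/\sqrt{2H},\,nE\gamma^{1-H}]$, and polynomially many scalings suffice. ∎
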